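# A Direct Proof of Epi-convergence and Gradient Convergence for Smoothing by Infimal Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a proper, lower semicontinuous, convex function on $\mathbb R^n$, smoothed by infimal convolution with a differentiable, supercoercive, convex kernel. A theorem of Burke and Hoheisel describes the resulting approximations: they are continuously differentiable, they epi-converge to $f$, and their gradients converge graphically to $\partial f$. We derive all parts of this theorem from one two-sided estimate, without the theorems of Wijsman and Attouch. We also give a direct proof of graph convergence for convex-composite functions $f\circ G$ near points where the basic constraint qualification holds. It needs $G$ to be only of class $C^1$ instead of $C^{1,1}$.

**Keywords** Infimal convolution · Supercoercivity · Epi-convergence · Graph convergence · Fenchel–Young inequality · Convex-composite

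**Mathematics Subject Classification** 49J52 · 49J53 · 90C25 · 90C26

## 1 Introduction

Moreau [12] showed that a closed proper convex function becomes differentiable after infimal convolution with a multiple of the squared Euclidean norm. A more general convex kernel $\omega$ leads to the approximations

$$f_\lambda(x):=\inf_{u\in\mathbb R^n}\Big\{f(u)+\lambda\,\omega\Big(\frac{x-u}{\lambda}\Big)\Big\}\qquad(\lambda>0),\tag{1}$$

which Beck and Teboulle [4] use in the design of first-order methods. To recover minimizers of $f$ from those of $f_\lambda$, one asks for epi-convergence as $\lambda\downarrow0$. To recover subgradients, one asks for *gradient consistency* (cf. [7]), or for the stronger property $\operatorname{gph}\nabla f_\lambda\to\operatorname{gph}\partial f$.

For differentiable, supercoercive kernels, these questions are settled by the main theorem of Burke and Hoheisel [6, Theorem 3.10]. It has two close predecessors. Strömberg [15, Theorem 5.10] works in normed spaces under somewhat different hypotheses. According to the account in [6], he relies on the continuity of conjugation and on Attouch's results on viscosity solutions of minimization problems [2]. In [5, Section 4], for kernels with Lipschitz gradient, epi-convergence is derived from limits of sums of epigraphs, and graph convergence from Attouch's theorem [1, Theorem 3.66]. The proof in [6] combines Wijsman's theorem, a theorem on epi-limits of sums, Attouch's theorem, and results from [3] on exactness and differentiability of infimal convolutions.

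We give a proof that needs none of these results. The Fenchel–Young inequality places $f_\lambda$ between an affine function and a translate of the rescaled kernel, and the two bounds can be made to touch at any given point. The bounds yield epi-convergence, and their contact yields differentiability. The condition for contact shows that $\operatorname{gph}\nabla f_\lambda$ arises from $\operatorname{gph}\partial f$ by moving each point a distance proportional to $\lambda$, which yields graph convergence. Beyond elementary calculus and compactness, the only theorem we use is $f=f^{**}$. The individual ingredients are classical, and we record their origins after the proof. Our contribution is to show that they suffice for the whole theorem.

Burke and Hoheisel also treat convex-composite functions $f\circ G$ [6, Theorems 5.3 and 5.9]. Their local graph convergence result assumes the basic constraint qualification and $G\in C^{1,1}$, and it rests on Poliquin's extension of Attouch's theorem to primal lower-nice functions [13]. We prove both theorems directly, under the same constraint qualification, for $G\in C^1$.

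Section 2 fixes the terminology. The main theorem is proved in Section 3, and the composite case in Section 4. Section 5 contains closing comments.

*Notation:* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbb B$ for the closed unit ball, and $G'(x)$ for the Jacobian of $G$ at $x$. The symbol $\lambda_k\downarrow0$ means that $\lambda_k>0$ and $\lambda_k\to0$.

## 2 Preliminaries

Let $\Gamma$ be the class of proper, lower semicontinuous (lsc), convex functions $\mathbb R^n\to\mathbb R\cup\{+\infty\}$. A function $g$ is *coercive* if $g(x)\to+\infty$ as $\|x\|\to\infty$, and *supercoercive* if even $g(x)/\|x\|\to+\infty$. The conjugate and the subdifferential of $g\in\Gamma$ are

$$g^*(y):=\sup_x\{\langle x,y\rangle-g(x)\},\qquad \partial g(x):=\{y\mid g(q)\ge g(x)+\langle y,q-x\rangle\ \ \forall q\}.$$

It is immediate from these definitions that $g^*$ is lsc and convex, that $\partial g$ has convex values and a closed graph, and that the *Fenchel–Young inequality* holds:

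$$g(x)+g^*(y)\ge\langle x,y\rangle,\quad\text{with equality if and only if } y\in\partial g(x).\tag{2}$$

The biconjugation theorem [14, Theorem 11.1] states that

$$g(x)=\sup_y\{\langle x,y\rangle-g^*(y)\}\qquad(g\in\Gamma,\ x\in\mathbb R^n).\tag{3}$$

In particular, every $g\in\Gamma$ has an affine minorant.

If $g:\mathbb R^n\to\mathbb R$ is convex and differentiable, then $\partial g(x)=\{\nabla g(x)\}$, and $\nabla g$ is continuous. To see the continuity, let $x^k\to x$ and then $t\downarrow0$ in

$$\langle\nabla g(x^k),h\rangle\le\frac{g(x^k+th)-g(x^k)}{t}.$$

This gives $\limsup_k\langle\nabla g(x^k),h\rangle\le\langle\nabla g(x),h\rangle$, which we apply to both $h$ and $-h$.

Functions $g_k$ *epi-converge* to $g$, written $g_k\xrightarrow{e}g$, if at every $x$ one has $\liminf_k g_k(x^k)\ge g(x)$ for all sequences $x^k\to x$, and $\limsup_k g_k(x^k)\le g(x)$ for at least one. Pointwise convergence is written $g_k\xrightarrow{p}g$.

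For sets $C_k$, the *inner limit* $\operatorname{Lim\,inf}_kC_k$ consists of the points $c$ with $\operatorname{dist}(c,C_k)\to0$. The *outer limit* $\operatorname{Lim\,sup}_kC_k$ consists of the points for which this holds along a subsequence. Both sets are closed, and $C_k\to C$ means that both equal $C$. For subsets of $\mathbb R^p\times\mathbb R^p$, convergence *on* $V\subset\mathbb R^p$ means that both limits agree with $C$ within $V\times\mathbb R^p$.

For families indexed by $\lambda>0$, each kind of convergence is required along every sequence $\lambda_k\downarrow0$. Finally, $\operatorname{Lim\,sup}_{\lambda\downarrow0,\,x'\to x}\nabla g_\lambda(x')$ is the set of all limits of $\nabla g_{\lambda_k}(x^k)$ with $\lambda_k\downarrow0$ and $x^k\to x$.

## 3 Fenchel–Young Bounds and Infimal Convolution

Throughout this section, $f,\omega\in\Gamma$, the kernel $\omega$ is differentiable on $\mathbb R^n$ and supercoercive, and $f_\lambda$ is given by (1). In the notation of [6], $f_\lambda=f\#\omega_\lambda$.

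**Lemma 3.1** *The map $\nabla\omega$ is onto, and preimages of bounded sets under it are bounded. In particular, $\omega^*$ is finite everywhere.*

*Proof* For any $y$, the continuous, coercive function $\omega-\langle\cdot,y\rangle$ has a minimizer $z$. Then $\nabla\omega(z)=y$ and $\omega^*(y)=\langle z,y\rangle-\omega(z)$. If $\|\nabla\omega(z)\|\le r$, convexity gives $\omega(z)\le\omega(0)+r\|z\|$. By supercoercivity, this confines $z$ to a bounded set. □

We compare $f_\lambda$ with the functions

$$L_\lambda(x,y):=\langle x,y\rangle-f^*(y)-\lambda\omega^*(y),\qquad U_\lambda(x,u):=f(u)+\lambda\,\omega\Big(\frac{x-u}{\lambda}\Big).$$

Observe that $L_\lambda<+\infty$ and $U_\lambda>-\infty$.

**Lemma 3.2** *For all $\lambda>0$ and $x,y,u\in\mathbb R^n$,*

$$L_\lambda(x,y)\le f_\lambda(x)\le U_\lambda(x,u).\tag{4}$$

*The two bounds coincide if and only if*

$$y=\nabla\omega\Big(\frac{x-u}{\lambda}\Big)\in\partial f(u).\tag{5}$$

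*For each $\lambda>0$ and $x\in\mathbb R^n$, some pair $(u,y)$ satisfies (5).*

*Proof* With $z:=(x-u)/\lambda$, we have

$$U_\lambda(x,u)-L_\lambda(x,y)=\big[f(u)+f^*(y)-\langle u,y\rangle\big]+\lambda\big[\omega(z)+\omega^*(y)-\langle z,y\rangle\big].$$

By (2), both brackets are nonnegative, and both vanish exactly when (5) holds. Since $f_\lambda(x)=\inf_uU_\lambda(x,u)$, the first two claims follow.

The function $U_\lambda(x,\cdot)$ is proper and lsc. It is coercive because $f$ has an affine minorant and $\omega$ is supercoercive. Hence it has a minimizer $u\in\operatorname{dom}f$. For $q\in\operatorname{dom}f$ and $t\in(0,1]$, the convexity of $f$ gives

$$0\le\frac{U_\lambda(x,u+t(q-u))-U_\lambda(x,u)}{t}\le f(q)-f(u)+\frac\lambda t\Big[\omega\Big(z-\frac t\lambda(q-u)\Big)-\omega(z)\Big].$$

As $t\downarrow0$, the right-hand side tends to $f(q)-f(u)-\langle\nabla\omega(z),q-u\rangle$. Thus $\nabla\omega(z)\in\partial f(u)$. □

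We now prove [6, Theorem 3.10], keeping its lettering. The statement differs only in that pointwise convergence and part h) do not assume $\omega(0)\le0$.

**Theorem 3.3** *Let $f,\omega\in\Gamma$, where $\omega$ is differentiable on $\mathbb R^n$ and supercoercive. Let $f_\lambda$ be given by (1) for $\lambda>0$.*

a) *The conjugate $\omega^*$ is finite on $\mathbb R^n$, supercoercive and strictly convex.*

b) *For every $x$, the infimum in (1) is finite and attained. A point $u$ attains it if and only if $\nabla\omega\big(\frac{x-u}{\lambda}\big)\in\partial f(u)$.*

c) *The function $f_\lambda$ is convex and continuously differentiable, and $\nabla f_\lambda(x)=\nabla\omega\big(\frac{x-u}{\lambda}\big)$ for every minimizer $u$ in (1).*

d) *As $\lambda\downarrow0$, we have $f_\lambda\xrightarrow{e}f$, $f_\lambda\xrightarrow{p}f$ and $\operatorname{gph}\nabla f_\lambda\to\operatorname{gph}\partial f$. In particular,*

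$$\operatorname*{Lim\,sup}_{\lambda\downarrow0,\ x'\to x}\nabla f_\lambda(x')=\partial f(x)\qquad\forall x\in\mathbb R^n.$$

e) *For every $x$, $\ \operatorname{argmin}_y\{f^*(y)+\lambda\omega^*(y)-\langle x,y\rangle\}=\{\nabla f_\lambda(x)\}$.*

f) *If $\partial f(x)\ne\emptyset$, then $\omega^*$ has a unique minimizer $\bar y$ over $\partial f(x)$, and $\omega^*(\nabla f_\lambda(x))\le\omega^*(\bar y)$ for all $\lambda>0$.*

g) *If $\omega(0)\le0$, then $f_\lambda(x)\uparrow f(x)$ as $\lambda\downarrow0$, for every $x$.*

h) *For $x$ and $\bar y$ as in f), $\nabla f_\lambda(x)\to\bar y$ and $\omega^*(\nabla f_\lambda(x))\to\omega^*(\bar y)$ as $\lambda\downarrow0$.*

*Proof* a) Finiteness is part of Lemma 3.1. For each $r>0$, the definition of $\omega^*$ gives $\omega^*(y)\ge r\|y\|-\max_{r\mathbb B}\omega$, so $\omega^*$ is supercoercive. Given $y$, choose $z$ with $\nabla\omega(z)=y$. By (2), the affine function $\langle z,\cdot\rangle-\omega(z)$ equals $\omega^*$ at $y$ and is strictly smaller everywhere else. As $y$ is arbitrary, $\omega^*$ is strictly convex.

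b), c), e) By Lemma 3.2,

$$\max_yL_\lambda(x,y)=f_\lambda(x)=\min_uU_\lambda(x,u)\in\mathbb R,\tag{6}$$

and (5) holds exactly when $u$ is a minimizer and $y$ is a maximizer. This proves b).

Take any minimizer $u$ and any maximizer $y$, and put $z:=(x-u)/\lambda$, so that $y=\nabla\omega(z)$. Write (4) at the point $x+h$ and subtract (6) to obtain

$$\langle y,h\rangle\le f_\lambda(x+h)-f_\lambda(x)\le\lambda\omega(z+h/\lambda)-\lambda\omega(z)=\langle y,h\rangle+o(\|h\|).$$

Hence $f_\lambda$ is differentiable at $x$ with gradient $y$. This gives e) and the formula in c). By (6), $f_\lambda$ is a supremum of affine functions. It is therefore convex, and so its gradient is continuous.

d) Let $\lambda_k\downarrow0$ and $x^k\to x$. Since $\omega^*$ is finite, the lower bound in (4), together with (3), gives

$$\liminf_kf_{\lambda_k}(x^k)\ge\sup_y\{\langle x,y\rangle-f^*(y)\}=f(x).$$

The upper bound with $u=x$ reads $f_\lambda(x)\le f(x)+\lambda\omega(0)$. These two inequalities prove both epi-convergence and pointwise convergence.

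Next, b) and c) say that

$$\operatorname{gph}\nabla f_\lambda=\{(u+\lambda z,\,y)\mid(u,y)\in\operatorname{gph}\partial f,\ \nabla\omega(z)=y\}.\tag{7}$$

Given $(u,y)\in\operatorname{gph}\partial f$, Lemma 3.1 provides $z$ with $\nabla\omega(z)=y$. The points $(u+\lambda z,y)\in\operatorname{gph}\nabla f_\lambda$ then tend to $(u,y)$.

Conversely, suppose that points $(u^k+\lambda_kz^k,y^k)$ of the form (7) converge to $(x,y)$, with $\lambda_k\downarrow0$. Then $\{z^k\}$ is bounded by Lemma 3.1, so $(u^k,y^k)\to(x,y)$. As $\operatorname{gph}\partial f$ is closed, it contains $(x,y)$. This proves graph convergence and the displayed formula in d).

f) By a), the lsc function $\omega^*$ has a unique minimizer $\bar y$ over the nonempty closed convex set $\partial f(x)$. Put $y_\lambda:=\nabla f_\lambda(x)$. Using (2), then e), then (2) again, we get

$$f(x)-\lambda\omega^*(\bar y)=L_\lambda(x,\bar y)\le L_\lambda(x,y_\lambda)\le f(x)-\lambda\omega^*(y_\lambda).$$

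Since $f(x)$ is finite, the claim follows.

g) Here $\omega^*\ge-\omega(0)\ge0$, so $L_\lambda(x,y)$ is nonincreasing in $\lambda$. By (6), the same is true of $f_\lambda(x)$. Its limit is $f(x)$ by d).

h) By f) and the coercivity of $\omega^*$, the family $\{y_\lambda\}$ is bounded. Any cluster point $y$ as $\lambda\downarrow0$ lies in $\partial f(x)$ by d), and it satisfies $\omega^*(y)\le\omega^*(\bar y)$ by f) and lower semicontinuity. Hence $y=\bar y$, and so $y_\lambda\to\bar y$. Lower semicontinuity and f) now give $\omega^*(y_\lambda)\to\omega^*(\bar y)$. □

Let us indicate where the ingredients come from. Estimate (4) is weak Fenchel duality, and the two sides of (6) are the Hopf and Hopf–Lax formulas of Hamilton–Jacobi theory [10]. Formula (7) restates the standard subdifferential rule for an exact infimal convolution; see [8, Corollary 1] for a version in the joint variable $(x,\lambda)$.

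For the quadratic kernel, (7) is the identity $\nabla f_\lambda=(\lambda I+(\partial f)^{-1})^{-1}$ for the Yosida regularization, cf. [14, Lemma 12.14]. Deducing graph convergence from that identity is a known argument, written out for instance in [9, Appendix A.7], and it is the closest precedent for the second half of d). A non-quadratic form of the identity defines the Bregman–Yosida regularization in [11, Definition 3.6]. Lemma 3.1 makes the argument work for every kernel in the theorem, even when $\nabla\omega$ is not injective. Parts f) and h) follow the usual selection argument for Tikhonov-type regularization, as in [2] and [6].

The main saving over [5] and [6] is in part d). Letting $\lambda\downarrow0$ in (4) replaces the study of the epi-limit of the rescaled kernel, the passage to the limit in sums, and Wijsman's theorem. Formula (7) replaces Attouch's theorem. In addition, c) and e) come from one displayed inequality, and h) no longer needs a separate convergence analysis of the minimizers in (1), as in [6, Proposition 3.6 d)].

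Formula (7) also gives a rate.

**Corollary 3.4** *Under the assumptions of Theorem 3.3, let $r\ge0$ and $R:=\sup\{\|z\|\mid\|\nabla\omega(z)\|\le r\}$, which is finite. If $(x,y)$ lies in one of the sets $\operatorname{gph}\nabla f_\lambda$ and $\operatorname{gph}\partial f$, and $\|y\|\le r$, then its distance to the other set is at most $\lambda R$. No smaller constant works for all $f\in\Gamma$.*

*Proof* The bound follows from (7) and Lemma 3.1. If $f$ is the indicator function of $\{0\}$, the two graphs are $\{(\lambda z,\nabla\omega(z))\mid z\in\mathbb R^n\}$ and $\{0\}\times\mathbb R^n$, so $R$ cannot be lowered. □

## 4 Extension to Convex-Composite Functions

Let $\phi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ and $x\in\operatorname{dom}\phi$. The *regular subdifferential* $\hat\partial\phi(x)$ consists of all $v$ with $\phi(x+h)\ge\phi(x)+\langle v,h\rangle+o(\|h\|)$. The *limiting subdifferential* $\partial\phi(x)$ consists of all limits of $v^k\in\hat\partial\phi(x^k)$ with $x^k\to x$ and $\phi(x^k)\to\phi(x)$. Both are empty outside $\operatorname{dom}\phi$. All we use about $\partial\phi$ is that

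$$\operatorname{gph}\hat\partial\phi\subset\operatorname{gph}\partial\phi\subset\operatorname{cl}(\operatorname{gph}\hat\partial\phi).\tag{8}$$

**Definition 4.1** Let $\phi=f\circ G$ with $f\in\Gamma$ and $G:\mathbb R^p\to\mathbb R^n$ of class $C^1$. The *basic constraint qualification (BCQ)* holds at $\bar x\in\operatorname{dom}\phi$ if

$$N_{\operatorname{dom}f}(G(\bar x))\cap\ker G'(\bar x)^T=\{0\},$$

where $N_C(a):=\{w\mid\langle w,q-a\rangle\le0\ \ \forall q\in C\}$.

One half of graph convergence needs neither convexity nor the BCQ. It is a case of a known approximation principle for subgradients (cf. [14, Corollary 8.47] and [5, Lemma 3.4]). We include the standard perturbation argument.

**Lemma 4.2** *Let $\phi_k:\mathbb R^p\to\mathbb R$ be differentiable, and suppose that $\phi_k\xrightarrow{e}\phi$ and $\phi_k\xrightarrow{p}\phi$, where $\phi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$. Then $\operatorname{gph}\partial\phi\subset\operatorname{Lim\,inf}_k\operatorname{gph}\nabla\phi_k$.*

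*Proof* Inner limits are closed, so by (8) it suffices to treat $(x,v)$ with $v\in\hat\partial\phi(x)$. Given $\varepsilon>0$, choose $\delta\in(0,\varepsilon]$ such that $\phi(x+h)\ge\phi(x)+\langle v,h\rangle-\varepsilon\|h\|$ for all $h\in\delta\mathbb B$. Let $h^k$ minimize

$$\theta_k(h):=\phi_k(x+h)-\langle v,h\rangle+\frac{2\varepsilon}{\delta}\|h\|^2$$

over $\delta\mathbb B$. If $\|h^k\|=\delta$ infinitely often, then along a subsequence $h^k\to h$ with $\|h\|=\delta$, and

$$\phi(x)=\lim_k\theta_k(0)\ge\liminf_k\theta_k(h^k)\ge\phi(x+h)-\langle v,h\rangle+2\varepsilon\delta\ge\phi(x)+\varepsilon\delta.$$

This is impossible. So for large $k$ the point $h^k$ is interior, and $\nabla\theta_k(h^k)=0$ gives $\|\nabla\phi_k(x+h^k)-v\|\le4\varepsilon$. Thus $\operatorname{dist}((x,v),\operatorname{gph}\nabla\phi_k)\le5\varepsilon$ for all large $k$. □

The next result contains [6, Theorems 5.3 and 5.9].

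**Theorem 4.3** *Let $f$ and $\omega$ be as in Theorem 3.3, and let $G:\mathbb R^p\to\mathbb R^n$ be of class $C^1$. Put $\phi:=f\circ G$ and $\phi_\lambda:=f_\lambda\circ G$.*

a) *Each $\phi_\lambda$ is continuously differentiable. As $\lambda\downarrow0$, we have $\phi_\lambda\xrightarrow{e}\phi$ and $\phi_\lambda\xrightarrow{p}\phi$. If $\omega(0)\le0$, then $\phi_\lambda(x)\uparrow\phi(x)$ for every $x$.*

b) *If the BCQ holds at $\bar x\in\operatorname{dom}\phi$, then $\operatorname{gph}\nabla\phi_\lambda\to\operatorname{gph}\partial\phi$ on an open neighborhood $V$ of $\bar x$. Moreover,*

$$\operatorname*{Lim\,sup}_{\lambda\downarrow0,\ x'\to x}\nabla\phi_\lambda(x')=\partial\phi(x)=\hat\partial\phi(x)=G'(x)^T\partial f(G(x))\qquad\forall x\in V.$$

*Proof* a) Smoothness, pointwise convergence and monotonicity are inherited from Theorem 3.3. If $x^k\to x$ and $\lambda_k\downarrow0$, then $G(x^k)\to G(x)$, so $\liminf_k\phi_{\lambda_k}(x^k)\ge\phi(x)$. Together with pointwise convergence, this gives epi-convergence.

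b) Let $Z$ be the set of all $x\in\mathbb R^p$, in $\operatorname{dom}\phi$ or not, for which some unit vector $w$ satisfies

$$G'(x)^Tw=0\qquad\text{and}\qquad\langle w,q-G(x)\rangle\le0\quad\forall q\in\operatorname{dom}f.\tag{9}$$

The set $Z$ is closed, because the unit sphere is compact and $G,G'$ are continuous. The BCQ says that $\bar x\notin Z$. Put $V:=\mathbb R^p\setminus Z$ and $S(x):=G'(x)^T\partial f(G(x))$.

Fix $\lambda_k\downarrow0$. All assertions follow once we show that, within $V\times\mathbb R^p$,

$$\operatorname{gph}S\subset\operatorname{gph}\hat\partial\phi\subset\operatorname{gph}\partial\phi\subset\operatorname*{Lim\,inf}_k\operatorname{gph}\nabla\phi_{\lambda_k}\subset\operatorname*{Lim\,sup}_k\operatorname{gph}\nabla\phi_{\lambda_k}\subset\operatorname{gph}S.$$

The first inclusion holds because, for $y\in\partial f(G(x))$,

$$\phi(x+h)-\phi(x)\ge\langle y,G(x+h)-G(x)\rangle=\langle G'(x)^Ty,h\rangle+o(\|h\|).$$

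The second and fourth hold by definition, and the third follows from a) and Lemma 4.2.

For the last, suppose that, along a subsequence, $x^k\to x\in V$ and $G'(x^k)^Ty^k\to v$, where $y^k:=\nabla f_{\lambda_k}(G(x^k))$. For each $q\in\operatorname{dom}f$, the convexity of $f_{\lambda_k}$ and Theorem 3.3 d) give

$$\limsup_k\,\langle y^k,q-G(x^k)\rangle\le\limsup_k\big[f_{\lambda_k}(q)-f_{\lambda_k}(G(x^k))\big]\le f(q)-f(G(x))<+\infty.$$

If $\|y^k\|\to\infty$ along a further subsequence, then any cluster point $w$ of $y^k/\|y^k\|$ along it satisfies (9). This contradicts $x\in V$. Hence $\{y^k\}$ is bounded and has a cluster point $y$. By Theorem 3.3 d), $y\in\partial f(G(x))$, and so $v=G'(x)^Ty\in S(x)$. □

Normalizing unbounded multipliers is the customary way to use the BCQ. Gradient consistency at a point where the BCQ holds goes back to [5, Theorem 5.7]. Graph convergence also requires control at nearby points outside $\operatorname{dom}\phi$, which is why $Z$ is defined on the whole space. The known chain rule $\partial\phi=S$ (cf. [14, Theorem 10.6]) is obtained along the way.

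**Example 4.4** Theorem 4.3 covers functions that are not primal lower-nice. Take $n=p=1$, $f(s)=s$ and $G(x)=-|x|^{3/2}$. The BCQ holds everywhere. For $x>0$, the derivatives $\phi'(\pm x)$ are proximal subgradients that tend to $0$ as $x\downarrow0$, while

$$\frac{\phi'(x)-\phi'(-x)}{2x}=-\frac{3}{2\sqrt x}\to-\infty.$$

The primal lower-nice property at $0$ [6, Definition 5.4] would force this quotient to be bounded below.

## 5 Final Remarks

For a differentiable, supercoercive, convex kernel on $\mathbb R^n$, the smoothing theorem of [6] reduces to the estimate (4), its equality case (5), and the two properties of $\nabla\omega$ in Lemma 3.1. Each of these two properties accounts for one half of graph convergence. Surjectivity ensures that every subgradient is approximated. Boundedness of preimages ensures that no other limits occur.

In the composite case, the BCQ serves only to keep the multipliers $y^k$ bounded, so no Lipschitz condition on $G'$ is needed. Our arguments use the compactness of closed bounded sets throughout, and we make no claim about the infinite-dimensional setting of [15].
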